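# The Imputation Error on Lattices and Trees Is a Quantile of the Graph Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods are a standard tool for filling in missing node attributes, and the entropy of the graph spectrum has been proposed as a guide for this task. It has remained unclear which feature of the spectrum determines how well missing values can be recovered. We answer this question for stationary attributes on lattices and regular trees. Suppose each node is observed independently with probability $p$. Up to a constant factor and an arbitrarily small change of $p$, the optimal error at a typical missing node is the value at position $p$ of the decreasingly sorted spectrum. The constant does not depend on the spectrum, the dimension or the degree, and no smoothness is assumed. Perfect imputation is possible exactly when the spectrum occupies at most a fraction $p$ of the frequencies. The bounds transfer to large grids and random regular graphs, where a fixed number of message-passing rounds approaches them.

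## 1 Introduction

Node attributes are often incomplete, and many imputation methods rest on an assumption about their spectrum. The usual assumption is that the energy lies at low frequencies. Gao et al. (2022) observed that this bias harms graph autoencoders. Their model MEGAE rewards a high graph spectral entropy and imputes better in experiments. Its theory compares two entropies, but does not relate either of them to the imputation error.

When a single value of a stationary sequence is missing, the optimal error is the harmonic mean of the spectral density (Kolmogorov 1941). This mean depends on how concentrated the spectrum is, and not on where its energy lies. When a positive fraction of the values is missing, location can matter a great deal. For instance, signals supported on the odd integers can have arbitrarily narrow spectra, and the even integers reveal nothing about them. This leads to our question: *when attributes are missing at random, does spectral concentration alone determine the optimal error, and through which statistic?*

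We show that it does. Let $f^*$ be the spectral density sorted in decreasing order on $[0,1]$, and let $Z$ be the optimal error at a missing node. With probability at least $1-\varepsilon$ over the mask,

$$C^{-1}f^*(p+\delta)\ \le\ Z\ \le\ C\,f^*(p-\delta),$$

where $C$ depends only on $\varepsilon$ and $\delta$.

**Contributions.**

- We prove this two-sided *quantile law* with one constant for all bounded spectra on all lattices, all regular trees and all tori of large prime side (Theorem 4.5).
- On lattices and trees we find the exact threshold for perfect imputation, including the critical case. It is set by the spectral entropy of order zero (Corollary 4.3).
- We deduce a guarantee for individual signals, a linear-time imputer without eigendecomposition, and a Szegő-type formula for the entropy of the observed data (Section 5).

## 2 Related Work

**Interpolation of Stationary Fields.** Landau (1967) showed that stable sampling requires a density at least equal to the measure of the band. For a single interval, uniqueness above this density is classical. Periodic multicoset designs handle unions of intervals (Venkataramani and Bresler 2000). Bertolini et al. (2026) construct deterministic sets of integers that determine the signals of every band of smaller measure. Random sets almost surely lack this simultaneous property (Olevskii and Ulanovskii 2008), so we fix the spectrum before drawing the mask.

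Tulino et al. (2007) study our model on $\mathbb Z$ as the Gaussian erasure channel. Free probability gives exact formulas when the frequency profile is itself random (Tulino et al. 2010; Farrell 2011). A fixed nonconstant filter is not free from the mask, as we check in Section 5.4.

**Random Sampling on Graphs.** Chen et al. (2015) and Puy et al. (2018) study random sampling of bandlimited graph signals. The latter recover every node of a $k$-bandlimited signal from order $k\log k$ samples, times a coherence factor. This gives no information when $k$ is proportional to the number of nodes. Özçelikkale, Yüksel and Ozaktas (2014) bound the total error from below by a tail sum of eigenvalues, and from above for signals with few effective degrees of freedom. We know of no earlier matching bounds for arbitrary spectra, even on $\mathbb Z$, and of no earlier exact threshold on trees.

**Borrowed Techniques.** Deriving an erasure threshold from symmetry and small influences is the idea of Kudekar et al. (2017), whose argument uses double transitivity. Our graphs lack that symmetry. We also use the junta argument of Friedgut (1998), a submodular sampling inequality (Feige, Mirrokni and Vondrák 2011), and Chebotarev's theorem (see Tao 2005). The reweighting in Lemma C.1 is in the spirit of Forster (2002) and Cohen and Migliorati (2017). Lemma C.3 uses the known link between low-rank commutators and Cauchy matrices (Beckermann and Townsend 2017).

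## 3 Preliminary

Section 3.1 states the problem, Section 3.2 defines the spectral statistics, and Section 3.3 recalls how to count dimensions per node.

### 3.1 Problem Formulation

A *homogeneous graph* $G$, with root $o$, is of one of two types.

- *Abelian.* The nodes form a finite or countable abelian group, and the symmetries are the translations. The frequencies are the characters, with Haar probability measure $\mu$. This covers $\mathbb Z^d$, cycles and tori.
- *Tree.* $G$ is the $d$-regular tree with $d\ge3$, and the symmetries are all its automorphisms. The frequencies form the spectrum $[-2\sqrt{d-1},2\sqrt{d-1}]$ of the adjacency operator $A$. Here $\mu$ is the Kesten–McKay law, which has a bounded density.

Let $\operatorname{tor}(G)$ be the least order of a nonzero group element. We set $\operatorname{tor}(G)=\infty$ for torsion-free groups and for trees.

The bounded operators on $\ell^2(G)$ that commute with all symmetries are exactly the *filters*, that is, the spectral multipliers $f\in L^\infty(\mu)$. For trees, see Figà-Talamanca and Nebbia (1991). We use the same letter for a function and its filter, so that $f(o,o)=\int f\,d\mu$. We write $P_S$ for the filter $1_S$, and $e_v$ for the unit vector at the node $v$.

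The observed set $\Omega$ contains each node independently with probability $p\in(0,1)$. The mask $R$ is multiplication by $1_\Omega$. The attribute is a centered random field whose covariance is a filter $f\ge0$. Scalars may be complex.

**Definition 3.1 (Imputation Error).**

$$Z(f)=\inf_{c\in\ell^2(\Omega\setminus o)}\langle f(e_o-c),\,e_o-c\rangle .$$

Thus $Z(f)$ is a function of the mask. It is the least mean squared error of a linear imputer at a missing node. For Gaussian attributes it is the least error of any imputer.

### 3.2 Spectral Quantile and Spectral Entropy

**Definition 3.2 (Spectral Quantile).** For $u\in[0,1]$, let $f^*(u)=\inf\{y\ge0:\mu(f>y)\le u\}$.

It satisfies $\mu(f>f^*(u))\le u\le\mu(f\ge f^*(u))$.

**Definition 3.3 (Spectral Entropies).** Let $\xi_0(f)=\log\mu(f>0)$. When $\int f\,d\mu=1$, let $\xi_1(f)=-\int f\log f\,d\mu$.

On $N$ nodes, $\log N+\xi_1(f)$ is the graph spectral entropy of Gao et al., evaluated at the expected spectral energies. The quantity $\xi_0$ is its Rényi analogue of order zero.

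### 3.3 Dimension per Node

Consider uniformly bounded operators $B$ that depend equivariantly on an invariant random marking of the nodes. They form a von Neumann algebra with the faithful trace $\tau(B)=\mathbb E\,B(o,o)$ (Aldous and Lyons 2007, Section 5). The *dimension* of an equivariant closed subspace is the trace of its projection. The *rank* of $B$ is the dimension of the closure of its range. We use the standard rules

$$\operatorname{rank}B=\operatorname{rank}B^*,\qquad \dim U=\dim(U\cap\ker B)+\dim\overline{BU}.$$

**Definition 3.4 (Invisible Signals).** Let $V(S,\Omega)$ be the space of signals in the range of $P_S$ that vanish on $\Omega$. Let $\phi(S)=\dim V(S,\Omega)$.

The rules give $\operatorname{rank}(RP_S)=\mu(S)-\phi(S)=p-\dim V(S^c,\Omega^c)$. Hence

$$\dim V(S,\Omega)-\dim V(S^c,\Omega^c)=\mu(S)-p. \tag{1}$$

They also give

$$0\le\phi(S)-\phi(S')\le\mu(S\setminus S')\qquad\text{for }S'\subset S. \tag{2}$$

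Finally, $Z(1_S)$ is the $(o,o)$ entry of the projection onto $V(S,\Omega\setminus o)$. Therefore

$$\phi(S)=(1-p)\,\mathbb E Z(1_S). \tag{3}$$

## 4 The Quantile Law

This section contains the main results. We first find the threshold for a single band. We then make it uniform over bands and graphs, and pass to general spectra.

### 4.1 The Exact Threshold

By (1), $\phi(S)\ge(\mu(S)-p)_+$. The next two propositions show that equality holds: no observation is redundant until the signal is determined.

**Proposition 4.1 (Lattices).** *If $G$ is a torsion-free abelian group, then $\phi(S)=(\mu(S)-p)_+$ for every measurable $S$.*

The proof is in Appendix B. By submodularity, an independent mask is at least as informative as a random periodic one. A mask of prime period is controlled by minors of the Fourier matrix.

**Proposition 4.2 (Trees).** *If $G$ is a regular tree, then $\phi(S)=(\mu(S)-p)_+$ for every measurable $S$.*

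The proof, in Appendix C, is different. We cut one edge and measure how strongly the cut couples two disjoint bands. If both spaces in (1) were nonzero, the singular values of this coupling would be smaller than a Cauchy determinant allows.

**Corollary 4.3 (Perfect Imputation).** *Let $\operatorname{tor}(G)=\infty$. If $\xi_0(f)\le\log p$, then $Z(f)=0$ almost surely. Otherwise $Z(f)>0$ almost surely. For a flat band,*

$$\mathbb EZ(1_S)=\frac{(\mu(S)-p)_+}{1-p}.$$

See Appendix D for the proof.

### 4.2 The Main Theorem

These statements do not yet bound the amplification of noise, which could grow without limit as the band becomes irregular. The next proposition excludes this.

**Proposition 4.4 (Uniform Stability).** *For all $\varepsilon,\delta>0$ there is $C$ with the following property. If $\operatorname{tor}(G)\ge C$ and $\mu(S)\ge p+\delta$, then $\Pr[Z(1_S)\ge1/C]\ge1-\varepsilon$.*

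The proof is in Appendix E. From a sequence of counterexamples we keep only the influential nodes. These generate a limit graph on which Corollary 4.3 applies.

**Theorem 4.5 (Quantile Law).** *For all $\varepsilon,\delta\in(0,\tfrac12)$ there is $C=C(\varepsilon,\delta)\ge1$ with the following property. For every homogeneous graph with $\operatorname{tor}(G)\ge C$, every bounded $f\ge0$ and every $p\in[\delta,1-\delta]$,*

$$\Pr\big[\,C^{-1}f^*(p+\delta)\le Z(f)\le C f^*(p-\delta)\,\big]\ge1-\varepsilon .$$

*Proof.* Take $C$ from Proposition 4.4, applied with $\varepsilon/2$ and $\delta$.

For the lower bound, let $S=\{f\ge f^*(p+\delta)\}$. Then $\mu(S)\ge p+\delta$ and $Z(f)\ge f^*(p+\delta)Z(1_S)$.

For the upper bound, let $S=\{f>f^*(p-\delta)\}$, so that $\mu(S^c)\ge(1-p)+\delta$. Let $\Pi_v$ be the projection onto $V(S^c,\Omega^c\setminus v)$, and call $v$ *good* if $\Pi_v(v,v)\ge1/C$. Apply Proposition 4.4 to the band $S^c$ and the complementary mask. It shows that each node is good with probability at least $1-\varepsilon/2$. For a good node, put

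$$g_v=\Pi_ve_v/\Pi_v(v,v). \tag{4}$$

This vector is supported on $\Omega\cup v$ and equals $1$ at $v$. It lies in the range of $P_{S^c}$, and $\|g_v\|^2\le C$. If $o$ is good, then $Z(f)\le\langle fg_o,g_o\rangle\le Cf^*(p-\delta)$. ∎

## 5 Consequences

In this section $C$ is the constant chosen in the proof of Theorem 4.5, and $p\in[\delta,1-\delta]$. The three corollaries are proved in Appendix F.

### 5.1 Imputation of a Fixed Signal

The imputer built from (4) needs no probabilistic model of the attribute.

**Corollary 5.1.** *Let $\operatorname{tor}(G)\ge C$, and let $S$ be any band with $\mu(S)\le p-\delta$. Each missing node is good with probability at least $1-\varepsilon$. At such a node, the estimate $\tilde x(v)=x(v)-\langle x,g_v\rangle$ uses only observed values. For every fixed $x\in\ell^2(G)$,*

$$\mathbb E\sum_{v\text{ missing and good}}|\tilde x(v)-x(v)|^2\le\frac{C^2}{p}\,\|x-P_Sx\|^2 .$$

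### 5.2 Imputation on Large Finite Graphs

Let $G_N$ be connected finite graphs of bounded degree that converge locally to $G$, where $G$ is the nearest-neighbor lattice $\mathbb Z^d$ or a regular tree. Grids, tori and random regular graphs are examples. Let $L_N$ and $L$ be the normalized Laplacians. Suppose the attribute has covariance $h(L_N)$, with $h\ge0$ continuous on $[0,2]$, and put $f=h(L)$.

**Corollary 5.2.** *Fix $\eta>0$. Choose a node uniformly and condition it to be missing. For large $N$, each of the following holds with probability at least $1-\varepsilon-\eta$.*

1. *The optimal error at that node is at least $f^*(p+\delta)/(4C)$.*
2. *The imputer $Q(L_N,R)Rx$ has error at most $Cf^*(p-\delta)+\eta$ at that node. Here $Q$ is a suitable polynomial in two noncommuting variables, independent of $N$ and of the mask.*

This imputer runs in linear time and uses no eigendecomposition. The degree of $Q$ may depend on $h$.

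### 5.3 Entropy of the Observed Data

Szegő's theorem expresses the entropy rate of a Gaussian sequence through $\int\log f$. With missing data, the integral stops at position $p$ of the sorted spectrum.

**Corollary 5.3.** *Take $\delta=\varepsilon$. Let $G$ be an abelian group with $N$ elements and $\operatorname{tor}(G)\ge C$, and let $1\le f\le\kappa$. The covariance matrix $f_\Omega$ of the observed values satisfies*

$$\Big|\frac1N\,\mathbb E\log\det f_\Omega-\int_0^p\log f^*(u)\,du\Big|\le\log C+5\varepsilon\log\kappa .$$

### 5.4 Discussion

**The Hypotheses.** Suppose an abelian $G$ has a subgroup $H$ of finite order $m\ge2$. The signals that are constant on cosets of $H$ form a band $S$ of measure $1/m$. We have $Z(1_S)=1/m$ with probability $(1-p)^{m-1}$. For $p=3/4$ and $\delta=1/4$, the upper bound therefore fails whenever $\varepsilon<4^{1-m}$. So an abelian group obeys the law for all $\varepsilon,\delta$ if and only if it is torsion-free.

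The shift $\delta$ is also needed. If $\mu(S)$ decreases to $p$, then $1_S^*(p)=1$, while $\mathbb EZ(1_S)\to0$.

**Shannon Entropy.** On a lattice or tree, the density $\frac12+\frac{1_S}{2\mu(S)}$ has $Z\ge\frac12$, although $\xi_1\to-\infty$ as $\mu(S)\to0$. The density $1_S/p$ with $\mu(S)=p$ has $Z=0$ and $\xi_1=\log p$. Thus $\xi_1$ does not rank spectra by how hard they are to impute.

**Freeness.** Put $f_0=f-\int f\,d\mu$. Expanding the trace gives

$$\tau\big(((R-p)f_0)^4\big)=p^2(1-p)^2\sum_{v\ne o}|f(o,v)|^4 .$$

Freeness of $f$ and $R$ would force this to vanish. Free convolution formulas therefore cannot replace the proofs below.

## 6 Conclusion

On lattices and regular trees, spectral concentration determines the difficulty of imputation, and the relevant statistic is the spectral quantile at the observation rate. The constant $C(\varepsilon,\delta)$ comes from a compactness argument, and we have no explicit value for it. The law concerns typical nodes and a known covariance. An explicit constant and an extension to irregular graphs remain open.

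# Technical Appendix

- Appendix A collects two standard tools.
- Appendices B and C prove the thresholds on lattices and on trees.
- Appendix D proves Corollary 4.3.
- Appendix E proves uniform stability.
- Appendix F proves the corollaries of Section 5.

## A Two Tools

**Posterior Covariance.** For a bounded operator $K\ge0$, a node set $B$ and $t\in(0,\infty]$, define

$$\langle\Sigma_B^t[K]x,x\rangle=\inf_{c\in\ell^2(B)}\Big\{\langle K(x-c),x-c\rangle+\|c\|^2/t\Big\}.$$

In particular, $Z(f)=\Sigma^\infty_{\Omega\setminus o}[f](o,o)$. For finite $t$, solving the least squares problem gives

$$\Sigma_B^t[K]=K^{1/2}(1+tK^{1/2}1_BK^{1/2})^{-1}K^{1/2}=K-K1_B(t^{-1}+1_BK1_B)^{-1}1_BK. \tag{5}$$

For $t=\infty$, the inverse in the middle expression becomes the projection onto $\ker(1_BK^{1/2})$. The following properties are immediate from the infimum.

- **(P1)** $\Sigma^t_B[K]$ increases with $K$ and decreases with $B$ and $t$. If $K_j\downarrow K$ and $t_j\uparrow\infty$, possibly with $t_j\equiv\infty$, then $\Sigma_B^{t_j}[K_j]\downarrow\Sigma_B^\infty[K]$.
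- **(P2)** For disjoint $B$ and $B'$, we have $\Sigma^t_{B\cup B'}[K]=\Sigma^t_{B'}\big[\Sigma^t_B[K]\big]$.

**Small Influences.** For a function $F$ of the mask, write $D_uF=F(\Omega\setminus u)-F(\Omega\cup u)$. The next lemma is Friedgut's argument for vector-valued functions.

**Lemma A.1.** *There is a function $\beta$, depending only on $p$ and with $\beta(\eta)\to0$ as $\eta\to0$, such that the following holds. Let $F$ be a bounded function of the mask with values in a finite-dimensional Hilbert space. Suppose $\|D_uF\|\le1$ and $\mathbb E\|D_uF\|\le\iota_u$ for all $u$. If $\iota_u\le\eta$ for all $u\notin J$, then*

$$\mathbb E\big\|F-\mathbb E[F\mid\Omega\cap J]\big\|^2\le\beta(\eta)\sum_u\iota_u .$$

*Proof.* Expand $F=\sum_B\hat F(B)\chi_B$ in the orthonormal $p$-biased basis. The left side equals $\sum_{B\not\subset J}\|\hat F(B)\|^2$. We have

$$\sum_{B\ni u}\hat F(B)\chi_{B\setminus u}=\pm\sqrt{p(1-p)}\,D_uF .$$

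Hence $\sum_B|B|\,\|\hat F(B)\|^2\le\sum_u\iota_u$.

By hypercontractivity (O'Donnell 2014, Chapter 10), there is $\rho=\rho(p)\in(0,1)$ such that the noise operator satisfies $\|T_\rho h\|_2\le\|h\|_{3/2}$. This extends to vector-valued $h$, because $\|T_\rho h\|\le T_\rho\|h\|$ pointwise. Applying it to $D_uF$ gives

$$\sum_{B\ni u,\ |B|\le k}\|\hat F(B)\|^2\le\rho^{-2k}\iota_u^{4/3}.$$

Sum this over $u\notin J$, and use the previous bound for the sets with $|B|>k$. We may take $\beta(\eta)=\inf_{k\ge1}(1/k+\rho^{-2k}\eta^{1/3})$. ∎

## B Proof of Proposition 4.1

It suffices to show that $\operatorname{rank}(RP_S)\ge\min(p,\mu(S))$. The trivial group is immediate.

Every $S$ can be approximated in measure by sets that depend only on the restriction of a character to a finitely generated subgroup. For such a set, $P_S$ acts separately on the cosets of that subgroup. By (2), we may therefore assume $G=\mathbb Z^d$. Write $P=P_S$.

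Fix an integer $m\ge2$ and a prime $\ell>m^d$. Put $\chi(v)=\sum_iv_im^{i-1}\bmod\ell$. No nonzero $v$ with $\|v\|_\infty<m$ lies in $\ker\chi$. Let $U\subset\mathbb Z_\ell$ contain each residue independently with probability $p$. Let $R'$ be the mask of the invariant random set $\Omega'=\chi^{-1}(U)$.

**Step 1: Comparing the Masks.** Fix a box $B$ and $t>0$. For $E\subset B$, put $\Psi(E)=\log\det(1+t1_EP1_E)$. This function is submodular, by the submodularity of Gaussian entropy.

Let $D=\{v_1,\dots,v_k\}\subset B$ be disjoint from $E$, and let $D_p$ keep each point of $D$ independently with probability $p$. Submodularity gives

$$\Psi(E\cup D_p)-\Psi(E)\ge\sum_j1_{v_j\in D_p}\big(\Psi(E\cup\{v_1,\dots,v_j\})-\Psi(E\cup\{v_1,\dots,v_{j-1}\})\big).$$

Hence $\mathbb E\Psi(E\cup D_p)\ge p\Psi(E\cup D)+(1-p)\Psi(E)$. Applying this to the fibers of $\chi$ in $B$, one at a time, we get $\mathbb E\Psi(\Omega\cap B)\ge\mathbb E\Psi(\Omega'\cap B)$.

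Let $H$ be $RPR$ or $R'PR'$. As the box grows,

$$\|[H,1_B]\|_{\rm HS}^2\le\|[P,1_B]\|_{\rm HS}^2=o(|B|).$$

Thus $|B|^{-1}\mathbb E\operatorname{tr}(1_BH1_B)^j\to\tau(H^j)$ for all $j\ge1$. Polynomial approximation yields

$$\tau\log(1+tRPR)\ge\tau\log(1+tR'PR').$$

Dividing by $\log t$ and letting $t\to\infty$ gives $\operatorname{rank}(RP)\ge\operatorname{rank}(R'P)$.

**Step 2: The Periodic Mask.** Let $\zeta$ be the character $e^{2\pi i\chi/\ell}$. In the frequency domain, both $P$ and $R'$ act separately on the cosets $\{\theta\zeta^j:j\in\mathbb Z_\ell\}$. On such a coset, $P$ is diagonal with $n(\theta)=\#\{j:\theta\zeta^j\in S\}$ ones. The operator $R'$ is the projection $1_U$ conjugated by the $\ell\times\ell$ Fourier matrix. The trace $\tau$ is the normalized matrix trace, averaged over $\theta$ and $U$.

Chebotarev's theorem states that every square submatrix of a Fourier matrix of prime order is invertible. Therefore

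$$\operatorname{rank}(R'P)=\mathbb E\int\min\Big(\frac{|U|}{\ell},\frac{n(\theta)}{\ell}\Big)\,d\mu(\theta).$$

Let $m\to\infty$. Then $|U|/\ell\to p$ in probability. By Parseval's identity,

$$\int\Big(\frac{n(\theta)}\ell-\mu(S)\Big)^2d\mu=\sum_{v\in\ker\chi\setminus0}|P(o,v)|^2\to0 .$$

The rank thus tends to $\min(p,\mu(S))$. ∎

## C Proof of Proposition 4.2

We use the spherical functions $\varphi_r$ of the tree (Figà-Talamanca and Nebbia 1991). If $u$ and $v$ are at distance $r$, then for all filters $f,g$,

$$\langle fe_u,ge_v\rangle=\int f\bar g\,\varphi_r\,d\mu,\qquad\varphi_1(\lambda)=\lambda/d,\qquad|\varphi_r|\le(1+r)(d-1)^{-r/2}. \tag{6}$$

Fix a neighbor $o'$ of $o$.

### C.1 Balancing the Spectrum

Fix a band $S$ with $\phi=\phi(S)>0$, and an integer $n\ge1$. For a nonzero weight $0\le w\le1_S$, let $\Pi_w$ be the projection onto

$$\{z\in\operatorname{ran}P_{\{w>0\}}:\ \sqrt w\,z=0\text{ on }\Omega\}.$$

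Its expectation is a filter $a_w$ with $0\le a_w\le1_{\{w>0\}}$. Define also

$$k_w(\lambda)=\sup\Big\{|q(\lambda)|^2:\ q\text{ a polynomial},\ \deg q<n,\ \int|q|^2w\,d\mu\le1\Big\}.$$

This is the sum of the squares of the first $n$ orthonormal polynomials of $w\,d\mu$. Hence $\int wk_w\,d\mu=n$.

**Lemma C.1.** *There is a weight $w$ with $\mu(w=1)\ge\phi/2$ and $wk_w\le(2n/\phi)\,a_w$.*

*Proof.* The ranges of $R\sqrt w$ and $RP_{\{w>0\}}$ have the same closure. Hence $\int a_w\,d\mu=\phi(\{w>0\})$. By faithfulness of $\tau$, the range of $\Pi_w$ lies in that of $P_{\{a_w>0\}}$. So $\sqrt w$ maps it injectively into $V(\{a_w>0\},\Omega)$. It follows that

$$\phi(\{a_w>0\})=\phi(\{w>0\})=\int a_w\,d\mu. \tag{7}$$

Define

$$\Phi(w)=\min\Big\{1,\Big(\frac{2n\,wa_w}{\phi\,k_w}\Big)^{1/2}\Big\}.$$

By (P1), the filter $wa_w=\mathbb E\,\Sigma^\infty_\Omega[w]$ increases with $w$. The function $k_w$ decreases with $w$. So $\Phi$ is monotone, and the sequence $w_0=1_S$, $w_{j+1}=\Phi(w_j)$ decreases. Since $\{w_{j+1}>0\}=\{a_{w_j}>0\}$, identity (7) gives $\int a_{w_j}\,d\mu=\phi$ for every $j$. In particular, no $w_j$ is zero.

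Where $w_j<1$, the inequality $w_{j+1}\le w_j$ gives $a_{w_j}\le\phi\,w_jk_{w_j}/(2n)$. Integrating yields $\phi\le\mu(w_j=1)+\phi/2$. The limit $w$ therefore has $\mu(w=1)\ge\phi/2$.

By (P1), $w_ja_{w_j}\downarrow wa_w$. Also $k_{w_j}\to k_w$, because the moment matrices converge to an invertible limit. Hence $w=\Phi(w)$, which implies the remaining inequality. ∎

### C.2 Self-Averaging

With this weight, put

$$X_v=\{\sqrt w\,q(A)e_v:\deg q<n\},\qquad X=X_o+X_{o'} .$$

Let $E_v$ and $E$ be the projections onto $X_v$ and $X$. Let $\Gamma=E\,\Pi_wE$, viewed as a random operator on the finite-dimensional space $X$.

**Lemma C.2.** *For every $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one as $n\to\infty$, the operator $\Gamma$ has at most $\varepsilon n$ eigenvalues below $\eta$.*

*Proof.* By (6), $\|E_oE_{o'}\|\le\varrho:=2\sqrt{d-1}/d<1$. Hence

$$E\le(1-\varrho)^{-1}(E_o+E_{o'}). \tag{8}$$

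Put $M=4/((1-\varrho)\phi)$. For a filter $b\ge0$ we have $\operatorname{tr}(E_vb)=\int b\,wk_w\,d\mu$. Lemma C.1 therefore gives

$$\operatorname{tr}(Eb)\le Mn\int b\,a_w\,d\mu .$$

*The mean.* Take $b=1_{\{a_w<4\eta\}}$. Then $\mathbb E\Gamma=Ea_wE\ge4\eta(E-EbE)$, and $\operatorname{tr}(EbE)\le4\eta Mn$. So $\mathbb E\Gamma$ has at most $8\eta Mn$ eigenvalues below $2\eta$.

*The total influence.* Observing a node adds one linear constraint. Thus $D_u\Pi_w=z_uz_u^*$ with $\|z_u\|\le1$, and $\|D_u\Gamma\|_{\rm HS}=\|Ez_u\|^2$. Let $\iota_u=\mathbb E\|Ez_u\|^2$. An automorphism exchanging $u$ and $v$ gives

$$\mathbb E\|E_vz_u\|^2=\mathbb E\|E_uz_v\|^2. \tag{9}$$

Expanding $E_u$ in orthonormal polynomials shows that $\sum_uE_u$ is the filter $wk_w$, which is at most $2n/\phi$. By (8) and (9), $\sum_u\iota_u\le Mn$.

*Distant nodes.* The quantity in (9) depends only on the distance $r$ from $u$ to $v$. It is therefore at most $\|\bar E_r\|$, where $\bar E_r$ is the average of $E_u$ over the sphere of radius $r$ about $v$. Now $\|\bar E_r\|^2=\|\bar E_r^2\|$ is at most the average of $\|E_uE_{u'}\|$ over pairs of points on this sphere. By (6), $\|E_uE_{u'}\|\le\sup|\varphi_{\operatorname{dist}(u,u')}|$. The distance between two random points of the sphere tends to infinity in probability as $r\to\infty$. Hence $\iota_u\to0$ as $u$ moves away from $o$, uniformly in $n$.

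*Concentration.* For each $\eta'>0$, Lemma A.1 now applies with a finite set $J$ that does not depend on $n$. Any two values of $\mathbb E[\Gamma\mid\Omega\cap J]$ differ by at most $|J|$ in Hilbert–Schmidt norm. Therefore

$$\mathbb E\|\Gamma-\mathbb E\Gamma\|^2_{\rm HS}\le\beta(\eta')Mn+|J|^2 .$$

Since $\eta'$ is arbitrary, the left side is $o(n)$. So $\Gamma-\mathbb E\Gamma$ has $o(n)$ eigenvalues below $-\eta$, in probability. Weyl's inequality completes the proof, with $\eta=\varepsilon/(9M)$. ∎

### C.3 A Cut Couples Any Two Bands

Delete the edge $oo'$, and let $Y$ be multiplication by the indicator of the component of $o$. Write $s_m(H)$ for the $m$-th singular value of $H$, that is, its distance in operator norm from the operators of rank less than $m$.

**Lemma C.3.** *Let $B_1$ and $B_2$ be frequency sets, each of measure at least $\alpha>0$, at distance at least $\alpha$ from each other. Then*

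$$s_m(P_{B_2}YP_{B_1})\ge e^{-C_0m}\qquad(m\ge1),$$

*where $C_0$ depends only on $d$ and $\alpha$.*

*Proof.* All constants in this proof depend only on $d$ and $\alpha$. Put $\psi_\pm=(e_o\pm e_{o'})/\sqrt2$. By (6), these vectors generate orthogonal $A$-invariant subspaces. Their spectral measures are $\mu_\pm=(1\pm\lambda/d)\mu\ge(1-\varrho)\mu$. Moreover,

$$[A,Y]=e_{o'}e_o^*-e_oe_{o'}^*=\psi_+\psi_-^*-\psi_-\psi_+^*. \tag{10}$$

Let $I\subset B_1$ and $J\subset B_2$ have diameter less than $\alpha$. Then $J$ lies entirely on one side of $I$. If it lies to the right, differentiating $e^{-sA}P_JYP_Ie^{sA}$ in $s$ gives

$$P_JYP_I=\int_0^\infty e^{-sA}P_J[A,Y]P_Ie^{sA}\,ds .$$

If it lies to the left, we integrate from $0$ to $-\infty$ instead. In both cases (10) gives

$$\langle YP_I\psi_-,P_J\psi_+\rangle=\int_I\int_J\frac{d\mu_+(y)\,d\mu_-(x)}{y-x}. \tag{11}$$

Put $k=2m$. Divide $[-d,d]$ into $Dk$ intervals of equal length $h<\alpha$, where $D$ is a large integer constant. The intervals that meet $B_1$ in measure at least $\alpha/(2Dk)$ together carry measure at least $\alpha/2$. Since $\mu$ has bounded density, there are at least $2k$ of them when $D$ is large. Taking every second one gives ordered sets $I_1,\dots,I_k\subset B_1$ of diameter at most $h$, with

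$$\mu_-(I_i)\ge c/k,\qquad\operatorname{dist}(I_i,I_j)\ge|i-j|h .$$

Choose $J_1,\dots,J_k\subset B_2$ in the same way.

Compress $P_{B_2}YP_{B_1}$ to the orthonormal systems obtained by normalizing $P_{I_i}\psi_-$ and $P_{J_j}\psi_+$. By (11) and multilinearity, the determinant of this compression is $\prod_i\sqrt{\mu_-(I_i)\mu_+(J_i)}$ times an average, over $x_i\in I_i$ and $y_j\in J_j$, of

$$\det\Big[\frac1{y_j-x_i}\Big]=\pm\frac{\prod_{i<j}(x_j-x_i)(y_j-y_i)}{\prod_{i,j}(y_j-x_i)} .$$

This Cauchy determinant has constant sign on the region of integration. Its modulus is at least

$$(2d)^{-k^2}\prod_{i<j}\big((j-i)h\big)^2\ge e^{-C_1k^2},$$

because $h=2d/(Dk)$ and $\sum_{i<j}\log\frac{k}{j-i}\le k^2$.

It follows that $s_1\cdots s_k\ge e^{-C_2k^2}$. All singular values are at most $1$, so $s_1\cdots s_k\le s_m^{\,m}$. The lemma follows. ∎

### C.4 Completing the Proof

By (1), it suffices to show that $V(S,\Omega)$ and $V(S^c,\Omega^c)$ cannot both have positive dimension. Suppose they do. By (2) and inner regularity, there are compact sets $S_1\subset S$ and $S_2\subset S^c$, and a number $\alpha>0$, with

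$$\dim V(S_1,\Omega)\ge2\alpha,\qquad\dim V(S_2,\Omega^c)\ge2\alpha,\qquad\operatorname{dist}(S_1,S_2)\ge\alpha .$$

For each $n$, apply Sections C.1 and C.2 to $(S_1,\Omega)$ and to $(S_2,\Omega^c)$. Denote the resulting weights, projections and compressions by $w_i$, $\Pi_i$, $E_i$ and $\Gamma_i=E_i\Pi_iE_i$, for $i=1,2$.

Put $H=\sqrt{w_2}\,Y\sqrt{w_1}$. The vectors in the range of $\sqrt{w_1}\,\Pi_1$ vanish on $\Omega$, and those in the range of $\sqrt{w_2}\,\Pi_2$ vanish on $\Omega^c$. Since $Y$ is diagonal,

$$\Pi_2H\Pi_1=0. \tag{12}$$

There are polynomials $q_n$ of degree at most $n$ that are within $O(e^{-cn})$ of $1$ on $S_1$ and of $0$ on $S_2$, where $c>0$ depends only on $S_1$ and $S_2$. To construct them, take a polynomial $r$ with $r(S_1)\subset[\frac34,1]$ and $r(S_2)\subset[0,\frac14]$. Let $q_n(\lambda)$ be the probability that a majority of $\lfloor n/\deg r\rfloor$ coins of bias $r(\lambda)$ show heads.

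Put $H_n=\sqrt{w_2}\,[Y,q_n(A)]\sqrt{w_1}$. Then $\|H-H_n\|=O(e^{-cn})$. From (10) and the identity $[Y,A^j]=\sum_{i<j}A^i[Y,A]A^{j-1-i}$, we get $H_n=E_2H_nE_1$. Hence (12) gives

$$\|\Gamma_2H_n\Gamma_1\|=\|E_2\Pi_2(H_n-H)\Pi_1E_1\|=O(e^{-cn}).$$

Fix $\varepsilon<c/(2C_0)$. By Lemma C.2, there is $\eta>0$ such that, for all large $n$, some mask leaves each $\Gamma_i$ with at most $\varepsilon n$ eigenvalues below $\eta$. Removing those eigenspaces changes $H_n$ by an operator of rank at most $2\varepsilon n$. What remains has norm $O(\eta^{-2}e^{-cn})$. Thus

$$s_m(H)=O(e^{-cn})\qquad\text{for }m=\lfloor2\varepsilon n\rfloor+1 .$$

On the other hand, the sets $B_i=\{w_i=1\}\subset S_i$ have measure at least $\alpha$, and $P_{B_2}HP_{B_1}=P_{B_2}YP_{B_1}$. Lemma C.3 gives $s_m(H)\ge e^{-C_0(2\varepsilon n+1)}$. The two bounds conflict for large $n$. ∎

## D Proof of Corollary 4.3

The formula for a flat band follows from (3) and Propositions 4.1 and 4.2. If $S=\{f>0\}$ has measure at most $p$, it gives $Z(f)\le\|f\|_\infty Z(1_S)=0$ almost surely.

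Otherwise $f\ge y1_S$ for some $y>0$ and some $S$ with $\mu(S)>p$. It suffices to show that $Z(1_S)>0$ almost surely. Call a node *active* if some signal in $V(S,\Omega)$ is nonzero there. The root is active with probability $(1-p)\Pr[Z(1_S)>0]$.

Mark each node independently with a small probability $\gamma$, and add the marked nodes to $\Omega$. The observation rate becomes $p+\gamma(1-p)<\mu(S)$. By Propositions 4.1 and 4.2, the dimension of the invisible space drops by exactly $\gamma(1-p)$.

The new invisible space is the kernel, within the old one, of restriction to the marked active nodes. That restriction has rank at most $\gamma(1-p)\Pr[Z(1_S)>0]$. Hence $\Pr[Z(1_S)>0]=1$. ∎

## E Proof of Proposition 4.4

The error decreases as the observed set grows. We may therefore round $p$ up to a multiple of $\delta/2$ and halve $\delta$. This leaves finitely many values of $p$, so it suffices to treat a fixed $p$.

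Suppose the proposition fails. Then there are graphs $G_k$ with $\operatorname{tor}(G_k)\ge k$, and bands $S_k$ with $\mu(S_k)\ge p+\delta$, such that $Z_k:=Z(1_{S_k})$ satisfies

$$\Pr[Z_k<1/k]>\varepsilon. \tag{13}$$

We pass to subsequences freely, and assume that $\mu(S_k)\to s\ge p+\delta$. Let $\Omega_k$ be the observed set in $G_k$. For $t\in\mathbb N$, put $\Sigma_k^t=\Sigma^t_{\Omega_k}[P_{S_k}]$.

**Step 1: Few Nodes Are Influential.** Let $K=\Sigma^t_{\Omega_k\setminus u}[P_{S_k}]$. By (5) and (P2),

$$D_u\Sigma_k^t=\frac{Ke_ue_u^*K}{t^{-1}+K(u,u)} .$$

Thus $0\le D_u\Sigma^t_k(x,x)\le t|K(x,u)|^2$. The operator $K$ is independent of the event $u\notin\Omega_k$, and it equals $\Sigma_k^t$ on that event. Since $0\le\Sigma_k^t\le1$, we obtain

$$\sum_u\mathbb E\,D_u\Sigma_k^t(x,x)\le\frac t{1-p}\,\mathbb E\sum_u|\Sigma_k^t(x,u)|^2\le\frac t{1-p}. \tag{14}$$

Positivity also gives

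$$|D_u\Sigma_k^t(x,y)|\le\tfrac12\big(D_u\Sigma_k^t(x,x)+D_u\Sigma_k^t(y,y)\big)\le1. \tag{15}$$

For $j\in\mathbb N$, let $J_k(t,j)=\{u:\mathbb E\,D_u\Sigma_k^t(o,o)>1/j\}$. By (14), this set has at most $jt/(1-p)$ elements.

**Step 2: A Limit Graph.** We construct a homogeneous graph $G$ with $\operatorname{tor}(G)=\infty$, and root-preserving maps $\pi_k:G\to G_k$, with two properties.

- **(i)** Fix a finite $B\subset G$ and a symmetry $\gamma$ of $G$. For large $k$, the map $\pi_k$ is injective on $B$, and some symmetry $\gamma_k$ of $G_k$ satisfies $\pi_k\gamma=\gamma_k\pi_k$ on $B$.
- **(ii)** For all $t,j$ there is a finite $J\subset G$ such that $J_k(t,j)\subset\pi_kJ$ for large $k$.

After passing to a subsequence, we are in one of three cases.

*All $G_k$ are the same tree.* Take that tree and the identity maps. Each $J_k(t,j)$ is a union of spheres about $o$ of bounded total size, so (ii) holds.

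*The $G_k$ are trees whose degrees tend to infinity.* For the same reason, $J_k(t,j)\subset\{o\}$ for large $k$. Take $G$ to be the trivial group.

*All $G_k$ are abelian.* List each $J_k(t,j)$, padding with zeros to a length independent of $k$. These lists define homomorphisms $h_k:\mathcal F\to G_k$ from a single free abelian group $\mathcal F$ of countable rank. By a diagonal argument, we may assume that for each $x\in\mathcal F$ the sequence $h_k(x)$ is either eventually zero or eventually nonzero. Let $G$ be the quotient of $\mathcal F$ by the subgroup of elements of the first kind. It is torsion-free, because $\operatorname{tor}(G_k)\to\infty$. Choose a representative of each class, with $0$ representing $0$, and let $\pi_k$ be $h_k$ applied to the representative. Then (i) and (ii) hold.

**Step 3: A Limit Covariance.** Let $\Omega$ be an observed set in $G$. Choose finite sets $B_k$ increasing to $G$ such that $\pi_k$ is injective on $B_k$. Couple the masks by requiring $\Omega_k\cap\pi_kB_k=\pi_k(\Omega\cap B_k)$, and sample all other nodes independently.

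Fix $t$ and $x,y\in G$. By (i), (ii) and (15), every node whose influence on $\Sigma_k^t(\pi_kx,\pi_ky)$ exceeds $1/j$ lies, for large $k$, in $\pi_kB$ for one fixed finite $B\subset G$. By Lemma A.1 and (14), this entry is within squared $L^2$ distance $\beta(1/j)\,t/(1-p)$ of a function of $\Omega\cap B$ that is bounded by $1$.

Since $j$ is arbitrary, these entries form a precompact sequence in $L^2$, and its limit points are functions of $\Omega$. By a diagonal argument, we may assume that

$$\Sigma_k^t(\pi_kx,\pi_ky)\to K^t_\Omega(x,y)\quad\text{in }L^2,\qquad\text{for all }t,x,y .$$

The convergence persists when a fixed finite set is deleted from $\Omega$, because the modified mask has a law of bounded density.

Almost surely, $K^t_\Omega$ is an operator on $\ell^2(G)$ with $0\le K^t_\Omega\le1$, and it decreases in $t$. By (i), it is equivariant. For a finite node set, each entry of the last expression in (5) is a continuous function of finitely many entries of $K$. Hence (P2) passes to the limit:

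$$K^t_\Omega=\Sigma^t_{\Omega\cap B}\big[K^t_{\Omega\setminus B}\big]\qquad\text{for all finite }B\subset G. \tag{16}$$

It follows that $K^t_{\Omega\setminus B}$ increases with $B$, so it has a strong limit as $B\uparrow G$. By Kolmogorov's zero–one law, this limit is deterministic. By equivariance, it is a filter $f_t$.

The middle expression in (5) is strongly continuous in $K$ and $1_B$ on bounded sets. Letting $B\uparrow G$ in (16) therefore gives $K^t_\Omega=\Sigma^t_\Omega[f_t]$. The filters $f_t$ decrease to a filter $f$. By (P1),

$$Z^t:=K^t_{\Omega\setminus o}(o,o)\ \downarrow\ Z(f)\qquad\text{as }t\to\infty .$$

**Step 4: Exchanging the Limits.** Put $Z_k^t=\Sigma^t_{\Omega_k\setminus o}[P_{S_k}](o,o)$. Then $Z_k\le Z_k^t$, and $Z_k^t\to Z^t$ in $L^2$. By (1) and (3),

$$(1-p)\liminf_k\mathbb EZ_k\ge s-p>0. \tag{17}$$

Hence $\mathbb EZ(f)>0$. Corollary 4.3, applied to $G$, now shows that $Z(f)>0$ almost surely.

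By (5), $\Sigma_k^t+t\Sigma_k^tRP_{S_k}=P_{S_k}$. Taking traces gives $\mu(S_k)=\tau(\Sigma_k^t)+t\,\tau(\Sigma_k^tR)$. The entry $\Sigma_k^t(o,o)$ equals $Z_k^t$ if $o$ is missing, and $Z_k^t/(1+tZ_k^t)$ if $o$ is observed. Thus

$$\mu(S_k)=(1-p)\,\mathbb EZ_k^t+p\,\mathbb E\frac{(1+t)Z_k^t}{1+tZ_k^t}.$$

Let $k\to\infty$ and then $t\to\infty$. Since $0<Z(f)\le Z^t\le1$, the last expectation tends to $1$. So $(1-p)\mathbb EZ(f)=s-p$.

By (17), $\liminf_k\mathbb EZ_k\ge\mathbb EZ(f)$. Together with $Z_k\le Z_k^t$, this gives

$$\limsup_k\mathbb E|Z_k-Z(f)|\le2\,\mathbb E\big(Z^t-Z(f)\big)$$

for every $t$. The right side tends to zero as $t\to\infty$. Hence $Z_k$ converges in $L^1$ to an almost surely positive variable, which contradicts (13). ∎

## F Proofs of the Corollaries in Section 5

**Proof of Corollary 5.1.** The probability that a node is good was bounded in the proof of Theorem 4.5, using only $\mu(S)\le p-\delta$. Goodness of $v$ is independent of whether $v$ is observed. The vector $e_v-g_v$ is supported on $\Omega$, so the estimate uses only observed values.

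Let $\Pi$ be the projection onto $V(S^c,\Omega^c)$. At a good node, $|\tilde x(v)-x(v)|\le C|(\Pi_vx)(v)|$. The projection $\Pi_v$ is independent of the event $v\in\Omega$, and it equals $\Pi$ on that event. Hence

$$\sum_v\mathbb E|(\Pi_vx)(v)|^2\le p^{-1}\,\mathbb E\|\Pi x\|^2\le p^{-1}\|P_{S^c}x\|^2 .\qquad∎$$

**Proof of Corollary 5.2.** A diagonal entry of a polynomial in $L_N$ and $R$ depends only on a ball of bounded radius. At a uniform node $v$ it therefore converges in law, jointly with $1_{v\in\Omega}$, to the corresponding entry on $G$. The same is true of operators that such polynomials approximate in normalized Hilbert–Schmidt norm, uniformly for large $N$.

*Part 1.* We may assume $y=f^*(p+\delta)>0$. Cover $\{h\ge y\}$ by a finite union $S$ of intervals on which $h\ge y/2$. Put $P_N=1_S(L_N)$, $P=1_S(L)$ and $s=\tau(P)\ge p+\delta$. The spectral measure of $L$ has no atoms, so the remark above applies to $P_N$. By (5), it also applies to $\Sigma^t_\Omega[P_N]=P_N(1+tP_NRP_N)^{-1}P_N$ for finite $t$.

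By Propositions 4.1 and 4.2, the mean of $\Sigma_\Omega^t[P](o,o)$ decreases to $s-p$ as $t\to\infty$. By counting dimensions, $\Sigma^\infty_\Omega[P_N](v,v)$ has mean at least $s-p-o(1)$. It is also at most $\Sigma^t_\Omega[P_N](v,v)$. The mean difference between these two entries thus vanishes as $N\to\infty$ and then $t\to\infty$. So $\Sigma^\infty_\Omega[P_N](v,v)$ converges in law to $\Sigma^\infty_\Omega[P](o,o)$, jointly with $1_{v\in\Omega}$.

By Proposition 4.4, at a missing node this entry exceeds $1/(2C)$ with probability at least $1-\varepsilon-o(1)$. The claim follows from $h(L_N)\ge(y/2)P_N$.

*Part 2.* On $G$, let $W_t=fR(t^{-1}+RfR)^{-1}R$. Its error covariance $(1-W_t)f(1-W_t)^*$ is at most $\Sigma^t_\Omega[f]$. When $o$ is missing, $\Sigma_\Omega^t[f](o,o)\downarrow Z(f)$.

By the Weierstrass theorem, $W_t$ is a norm limit of operators $Q(L,R)R$, uniformly in the mask. Theorem 4.5 therefore gives a polynomial $Q$ whose error at a missing root is less than $Cf^*(p-\delta)+\eta/2$, with probability at least $1-\varepsilon-\eta/2$. The opening remark transfers this bound to $G_N$. ∎

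**Proof of Corollary 5.3.** Write $Z_u$ for the error at observation rate $u$. The ratio $\det f_{\Omega\cup o}/\det f_{\Omega\setminus o}$ is a Schur complement and equals $Z_u$. Differentiating the expectation in the rate gives

$$\frac1N\,\mathbb E\log\det f_\Omega=\int_0^p\mathbb E\log Z_u\,du .$$

Put $l(u)=\log f^*(u)$ for $u<1$. Both $l(u)$ and $\log Z_u$ lie in $[0,\log\kappa]$. For $\varepsilon\le u<1-\varepsilon$, Theorem 4.5 gives

$$|\mathbb E\log Z_u-l(u)|\le l(u-\varepsilon)-l(u+\varepsilon)+\log C+\varepsilon\log\kappa .$$

The difference $l(u-\varepsilon)-l(u+\varepsilon)$ integrates to at most $2\varepsilon\log\kappa$. The remaining values of $u$ contribute at most $2\varepsilon\log\kappa$. Adding these bounds proves the claim. ∎
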